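# A Direct Proof of the Jourani–Ye Error Bounds for Eigenvalue Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two theorems of Jourani and Ye on error bounds for inequalities defined by a locally Lipschitz function of the ordered eigenvalues of a symmetric matrix. Their subgradient hypotheses, neighborhoods and constants are unchanged. The proof uses only compactness, the min-max formula for eigenvalues and the definition of the limiting subdifferential.

## 1. Introduction

Let $F$ be a real function on a Euclidean space and let $S=\{x:F(x)\le 0\}$. An *error bound* for the inequality $F(x)\le0$ is an estimate

$$\operatorname{dist}(x,S)\le aF(x),$$

valid on a prescribed set of points with $F(x)>0$. Here this set will be the intersection of an open ball $B(x_0,r)$ with $F^{-1}(0,\epsilon)=\{x:0<F(x)<\epsilon\}$. Both $r$ and $\epsilon$ may be infinite, so global bounds are included.

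The subject goes back to Hoffman's work [9] on linear inequalities. Explicit bounds were obtained by Deng [5] for linear matrix inequalities under a Slater type condition, and by Azé and Hiriart-Urruty [1] for sums of the largest eigenvalues. Jourani and Ye [11, Theorems 4 and 5] extended these results to locally Lipschitz functions of the eigenvalues whose subgradients satisfy suitable conditions. Their proof, the only one we know in this generality, has three layers:

- a general error bound criterion of Wu and Ye [12];
- the chain rule for limiting subdifferentials;
- two lemmas on the subgradients of eigenvalue functions, one for each theorem.

Criteria such as that of [12] are themselves usually derived from Ekeland's principle [7] and a subdifferential sum rule (see [4]).

Our aim is to replace all three layers by one elementary minimization, which serves both theorems. Starting from an infeasible point, we look for a feasible one on a fixed line. No subgradient of a matrix function appears, and no calculus rule or variational principle is invoked. The separate results of [11, Section 5] on semidefinite systems are not considered here.

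The ingredients have known sources. The directions of the lines and the use of Weyl's inequality come from [11, Lemmas 1–3], where they serve to test subgradients. Adding a multiple of the distance before minimizing is the finite-dimensional form of Ekeland's argument [8], whose use for error bounds goes back to Ioffe [10]. Treating one point first and then halving the radius is also standard [4, Section 3]. Separating variables by a quadratic penalty is the usual device of proximal calculus [3, Chapter 1]. Drusvyatskiy and Kempton [6] used such a penalty to simplify the subdifferential theory of permutation-invariant functions of eigenvalues. Our contribution is to combine these devices so that the intermediate theory is not needed.

We now fix the notation. The space $\mathcal S^n$ of real symmetric $n\times n$ matrices carries the inner product $\operatorname{tr}(XY)$, so that $\|I_n\|=\sqrt n$. We write $X\preceq0$ if $X$ is negative semidefinite. The vector $\lambda(X)$ lists the eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. Let $\mathcal A(x)=L(x)-C$, where $L:\mathbb R^m\to\mathcal S^n$ is linear and $C\in\mathcal S^n$.

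Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. It need not be convex or permutation-invariant. The two systems are

$$(f\circ\lambda)(X)\le0,\qquad X\in\mathcal S^n,\tag{I}$$

$$(f\circ\lambda\circ\mathcal A)(x)\le0,\qquad x\in\mathbb R^m,\tag{II}$$

and their solution sets are denoted by $S_I$ and $S_{II}$.

## 2. Preliminaries

We need one definition and one formula from linear algebra.

**Definition 1.** For $\eta\ge0$, a vector $\xi$ is a *Fréchet $\eta$-subgradient* of $f$ at $y$ if

$$\liminf_{h\to0}\frac{f(y+h)-f(y)-\langle\xi,h\rangle}{\|h\|}\ge-\eta .$$

The *limiting subdifferential* $\partial f(y)$ consists of all limits of sequences $\xi_k$, where $\xi_k$ is a Fréchet $\eta_k$-subgradient of $f$ at $y_k$, with $y_k\to y$ and $\eta_k\to0^+$.

In particular, a limit of Fréchet $0$-subgradients at points $y_k\to y$ belongs to $\partial f(y)$.

**Proposition 1 (Courant–Fischer; see [2, Section III.1]).** *For $X\in\mathcal S^n$ and $1\le i\le n$,*

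$$\lambda_i(X)=\max_{\dim V=i}\ \min_{u\in V,\ \|u\|=1}u^\top Xu,$$

*where $V$ ranges over subspaces of $\mathbb R^n$.*

## 3. Eigenvalue inequality systems

The following are Theorems 4 and 5 of [11]. There, case (ii) also assumes that the center of the ball is infeasible, which is not needed.

**Theorem 1.** *Let $U_0\in\mathcal S^n$, $0<\gamma<+\infty$ and $\delta,\epsilon\in(0,+\infty]$. Assume that*

$$\Big|\sum_{i=1}^n\mu_i\Big|\ge\gamma\tag{1}$$

*whenever $X\in B(U_0,\delta)\cap(f\circ\lambda)^{-1}(0,\epsilon)$ and $\mu\in\partial f(\lambda(X))$. Assume also one of the following:*

*(i) $U_0\in S_I$;*

*(ii) $\epsilon\le\frac{\delta\gamma}{2\sqrt n}$, and $f\circ\lambda<\epsilon$ at some point of $B(U_0,\delta/2)$.*

*Then $S_I\neq\emptyset$ and*

$$\operatorname{dist}(X,S_I)\le\frac{\sqrt n}{\gamma}(f\circ\lambda)(X)\qquad\forall X\in B(U_0,\delta/2)\cap(f\circ\lambda)^{-1}(0,\epsilon).$$

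**Theorem 2.** *Let $\sigma>0$ and $d\in\mathbb R^m$ satisfy $\sigma I_n-L(d)\preceq0$. Let $x_0\in\mathbb R^m$, $0<\gamma<+\infty$ and $\delta,\epsilon\in(0,+\infty]$. Assume that*

$$\lambda_1(\sigma I_n-L(d))\sum_{\mu_i\ge0}\mu_i+\lambda_n(\sigma I_n-L(d))\sum_{\mu_i\le0}\mu_i\le0,\qquad\sum_{i=1}^n\mu_i\ge\gamma\tag{2}$$

*whenever $x\in B(x_0,\delta)\cap(f\circ\lambda\circ\mathcal A)^{-1}(0,\epsilon)$ and $\mu\in\partial f(\lambda(\mathcal A(x)))$. Assume also one of the following:*

*(i) $x_0\in S_{II}$;*

*(ii) $\epsilon\le\frac{\delta\sigma\gamma}{2\|d\|}$, and $f\circ\lambda\circ\mathcal A<\epsilon$ at some point of $B(x_0,\delta/2)$.*

*Then $S_{II}\ne\emptyset$ and*

$$\operatorname{dist}(x,S_{II})\le\frac{\|d\|}{\sigma\gamma}(f\circ\lambda\circ\mathcal A)(x)\qquad\forall x\in B(x_0,\delta/2)\cap(f\circ\lambda\circ\mathcal A)^{-1}(0,\epsilon).$$

Both theorems follow from the next two lemmas. For $W\in\mathcal S^n$, let $Q(W)$ be the cube $[\lambda_n(W),\lambda_1(W)]^n$. The first lemma is Weyl's inequality.

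**Lemma 1.** *Let $X,W\in\mathcal S^n$ and $p(t)=\lambda(X+tW)$. Then*

$$\frac{p(t)-p(s)}{t-s}\in Q(W)\qquad\text{for all }t\ne s.$$

*In particular, $p$ is continuous.*

*Proof.* By symmetry, assume $t>s$. For a unit vector $u$, passing from $u^\top(X+sW)u$ to $u^\top(X+tW)u$ adds a number between $(t-s)\lambda_n(W)$ and $(t-s)\lambda_1(W)$. By Proposition 1, the same is true of each eigenvalue. ∎

**Lemma 2.** *Let $p(t)=\lambda(X+tW)$ and $\varphi=f\circ p$, with $\varphi(0)>0$. Let $\rho>0$ and $T=\varphi(0)/\rho$. Assume that, whenever $|t|<T$ and $0<\varphi(t)\le\varphi(0)$, each $\mu\in\partial f(p(t))$ admits a sign $\theta\in\{-1,1\}$ such that*

$$\theta\langle\mu,v\rangle\ge\rho\qquad\forall v\in Q(W).\tag{3}$$

*Then $\varphi(t)\le0$ for some $t\in[-T,T]$.*

*Proof.* Suppose that $\varphi>0$ on $[-T,T]$. Since $\rho T=\varphi(0)$, we can choose $\beta\in(0,\rho)$ with

$$\varphi(\pm T)+\beta T>\varphi(0).\tag{4}$$

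Take a closed ball $D\subset\mathbb R^n$ containing $p([-T,T])$ in its interior, and a Lipschitz constant $\ell$ of $f$ on $D$. For $k=1,2,\dots$, let $(t_k,y_k)$ minimize the continuous function

$$\Phi_k(t,y)=f(y)+\beta|t|+\frac k2\|p(t)-y\|^2$$

on the compact set $[-T,T]\times D$. Put $\xi_k=k(p(t_k)-y_k)$.

The inequality $\Phi_k(t_k,y_k)\le\Phi_k(t_k,p(t_k))$ gives $\frac k2\|p(t_k)-y_k\|^2\le\ell\|p(t_k)-y_k\|$, so $\|\xi_k\|\le2\ell$. Hence, along a subsequence,

$$t_k\to s,\qquad\xi_k\to\mu,\qquad y_k=p(t_k)-\xi_k/k\to p(s).$$

From $f(y_k)+\beta|t_k|\le\Phi_k(0,p(0))=\varphi(0)$ we obtain $\varphi(s)+\beta|s|\le\varphi(0)$. Thus $0<\varphi(s)\le\varphi(0)$, and $|s|<T$ by (4).

First vary $y$. After expanding the square, $\Phi_k(t_k,y)\ge\Phi_k(t_k,y_k)$ reads

$$f(y)\ge f(y_k)+\langle\xi_k,y-y_k\rangle-\frac k2\|y-y_k\|^2\qquad\forall y\in D.$$

For large $k$ the point $y_k$ is interior to $D$, so $\xi_k$ is a Fréchet $0$-subgradient of $f$ at $y_k$. Therefore $\mu\in\partial f(p(s))$, and (3) holds with some sign $\theta$.

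Now vary $t$. For large $k$ the point $t_k'=t_k-\theta/k^2$ lies in $[-T,T]$. By Lemma 1, $p(t_k')=p(t_k)-\theta w_k/k^2$ with $w_k\in Q(W)$. Expanding the square again gives

$$0\le k^2\big(\Phi_k(t_k',y_k)-\Phi_k(t_k,y_k)\big)\le\beta-\theta\langle\xi_k,w_k\rangle+\frac{\|w_k\|^2}{2k}.$$

Since $\xi_k\to\mu$ and the $w_k$ are bounded, (3) shows that the right-hand side is at most $\beta-\rho+o(1)$. This contradicts $\beta<\rho$. ∎

**Proof of Theorems 1 and 2.** We first check that each of (1) and (2) implies (3).

For Theorem 1, let $\mathcal A$ stand for the identity map of $\mathcal S^n$, and put $x_0=U_0$, $d=W=I_n$ and $\rho=\gamma$. The cube $Q(W)$ is the single point $(1,\dots,1)$, so (1) is exactly (3).

For Theorem 2, put $W=L(d)$ and $\rho=\sigma\gamma$. Note that $d\neq0$, because $W$ is positive definite. If $v\in Q(W)$, each $\sigma-v_i$ lies between $\lambda_n(\sigma I_n-W)$ and $\lambda_1(\sigma I_n-W)$. The first inequality in (2) therefore gives $\sum_i\mu_i(\sigma-v_i)\le0$. Together with the second, this yields

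$$\langle\mu,v\rangle\ge\sigma\sum_{i=1}^n\mu_i\ge\sigma\gamma\qquad\forall v\in Q(W),\tag{5}$$

which is (3) with $\theta=1$.

In both settings write $F=f\circ\lambda\circ\mathcal A$, $S=\{x:F(x)\le0\}$ and $a=\|d\|/\rho$. Then $a$ is the asserted constant. Fix $x\in B(x_0,\delta/2)$ with $0<F(x)<\epsilon$.

Suppose that $aF(x)\ge\delta/2$. This excludes (ii), under which $aF(x)<a\epsilon\le\delta/2$. So $x_0\in S$, and $\operatorname{dist}(x,S)\le\|x-x_0\|<\delta/2\le aF(x)$.

Suppose instead that $aF(x)<\delta/2$, and let $T=F(x)/\rho$. The segment $\{x+td:|t|\le T\}$ lies in $B(x_0,\delta)$. Its points with $0<F(x+td)\le F(x)$ lie in $F^{-1}(0,\epsilon)$, so (3) holds at each of them. Since $F(x+td)=f(\lambda(\mathcal A(x)+tW))$, Lemma 2 with $X=\mathcal A(x)$ gives a point of $S$ on the segment. Hence $\operatorname{dist}(x,S)\le T\|d\|=aF(x)$.

Finally, $S\ne\emptyset$. This is clear under (i). Under (ii), take $x\in B(x_0,\delta/2)$ with $F(x)<\epsilon$. Either $x\in S$, or the preceding paragraph produces a point of $S$. ∎

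**Remark.** The sign in (3) may depend on $\mu$, and this is needed to obtain Theorem 1 in full. For $f(y)=1-|y_1|$, condition (1) holds everywhere with $\gamma=1$, while $\partial f(y)=\{\pm(1,0,\dots,0)\}$ when $y_1=0$. Thus (1) does not pass to the convex hull of $\partial f(y)$.

## 4. Systems defined by a linear combination of eigenvalues

Let $f(y)=\langle\alpha,y\rangle-c$, with $\alpha\in\mathbb R^n$ and $c\in\mathbb R$, and put $\tau=\sum_i\alpha_i$. In this case a feasible point can be written down, so Lemma 2 is not needed either. We recover Theorems 6 and 7 of [11]. The optimality statement below includes both cases treated there, namely $\alpha_1\ge\dots\ge\alpha_n\ge0$ with $c=0$, and $\alpha_1=\dots=\alpha_n>0$.

**Theorem 3.** *If $\tau\ne0$, then $S_I\ne\emptyset$ and*

$$\operatorname{dist}(X,S_I)\le\frac{\sqrt n}{|\tau|}\big(\langle\alpha,\lambda(X)\rangle-c\big)\qquad\forall X\notin S_I.$$

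*If $\alpha_1\ge\dots\ge\alpha_n$ and $\tau>0$, the constant cannot be lowered.*

*Proof.* Let $F=f\circ\lambda$. Since $F(X-tI_n)=F(X)-t\tau$, the matrix $X-(F(X)/\tau)I_n$ lies in $S_I$. This proves the first assertion.

Under the additional assumptions, every $Y\in S_I$ satisfies Chebyshev's sum inequality in the form

$$0\le\sum_{i<j}(\alpha_i-\alpha_j)(\lambda_i(Y)-\lambda_j(Y))=n\langle\alpha,\lambda(Y)\rangle-\tau\operatorname{tr}Y\le nc-\tau\operatorname{tr}Y.$$

Take $X=(1+c/\tau)I_n$, for which $F(X)=\tau$. Then $\sqrt n\,\|X-Y\|\ge\operatorname{tr}(X-Y)\ge n$ for all $Y\in S_I$. Hence $\operatorname{dist}(X,S_I)\ge\sqrt n=(\sqrt n/\tau)F(X)$. ∎

**Theorem 4.** *Let $\tau>0$. Let $\sigma>0$ and $d\in\mathbb R^m$ satisfy $\sigma I_n-L(d)\preceq0$ and the first inequality of (2) with $\mu=\alpha$. Then $S_{II}\ne\emptyset$ and*

$$\operatorname{dist}(x,S_{II})\le\frac{\|d\|}{\sigma\tau}\big(\langle\alpha,\lambda(\mathcal A(x))\rangle-c\big)\qquad\forall x\notin S_{II}.$$

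*Proof.* Let $F=f\circ\lambda\circ\mathcal A$. Given $x\notin S_{II}$, put $t=F(x)/(\sigma\tau)>0$. By Lemma 1, $F(x-td)=F(x)-t\langle\alpha,v\rangle$ for some $v\in Q(L(d))$. Inequality (5), with $\mu=\alpha$ and $\gamma=\tau$, gives $\langle\alpha,v\rangle\ge\sigma\tau$. So $x-td\in S_{II}$, which proves both claims. ∎
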